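\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\stackrel{\mathbb P}{\longrightarrow}}

\begin{document}

\begin{center}
{\LARGE How many extreme values must be modified\\[4pt] to obtain a normal limit?}

\bigskip
{\small {\it AMS Subject Classification}: 60F05, 62G30, 62G32.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $0<\alpha<2$, $k_n\to\infty$ and $k_n/n\to0$. We prove that the $k_n$ smallest and $k_n$ largest terms of a sum of $n$ independent, identically distributed variables can be reweighted so that the sum is asymptotically normal for every nondegenerate distribution with a finite absolute moment of order $\alpha$ if and only if $k_n/\log^2n\to\infty$. When this condition fails, neither nonnegative weights depending on the distribution nor an arbitrary function of these extreme values can achieve this. We also find the threshold for more general tail bounds, subject to a doubling condition. Finally, clipping the order statistics at levels depending on their ranks gives a single statistic that is asymptotically normal for every nondegenerate distribution and attains all these thresholds up to an arbitrarily slowly growing factor.
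\end{abstract}

\section{Introduction and results}

Consider independent copies $X_1,\ldots,X_n$ of a random variable $X$ with a nondegenerate distribution function $F$ and quantile function $Q(u)=\inf\{x:F(x)\ge u\}$. Write $X_{1,n}\le\cdots\le X_{n,n}$ for the ordered sample and $F_n$ for its empirical distribution function, and put $S_n=\sum_iX_i$ and $M_n=\max_i|X_i|$. A statistic is a Borel function of the sample. Statistics $T_n$ are \emph{asymptotically normal} for $F$ if $(T_n-B_n)/A_n$ converges in distribution to $N(0,1)$ for some constants $A_n>0$ and $B_n$, which may depend on $F$. Fix positive integers $k_n$ with
\begin{equation}\label{kn}
k_n\to\infty,\qquad k_n/n\to0 .
\end{equation}
We call constants $d_{i,n}\ge0$ \emph{admissible weights} if $d_{i,n}=1$ for $k_n<i\le n-k_n$, and set
\[
L_n=\sum_{i=1}^nd_{i,n}X_{i,n}.
\]
We ask how small $k_n$ can be if $L_n$, or any other modification of the $2k_n$ extreme terms of $S_n$, is to be asymptotically normal over a whole model defined only by a moment or a tail bound.

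Normality over a whole model is a recurring theme in tail index estimation. Hill's estimator lacks this property in the model of regularly varying tails, whereas the least-squares estimators have it (Cs\"org\H o and Viharos \cite{CsV}). Oluoch and Viharos \cite{OV} established it in the same model for weighted power sums of the logarithms of extreme values, with regularly varying weights. Their theorem prompts the question of what weights can achieve once regular variation is given up.

Much is known about trimming, where the extreme weights are zero. In the domain of attraction of a nonnormal stable law, any sequence \eqref{kn} gives a normal limit (Cs\"org\H o, Horv\'ath and Mason \cite{CsHoM}). This is false for general $F$. Cs\"org\H o, Haeusler and Mason \cite{CsHM} and Griffin and Pruitt \cite{GP} found the exact condition for normality and described the other subsequential limits; see also Pruitt \cite{Pruitt}. Gribkova and Helmers \cite{GH} obtained rates under conditions on a density. For fixed trimming proportions, Stigler \cite{Stigler} proposed smooth weights as a remedy for gaps in the distribution. The result closest in aim to ours is that of Hahn and Kuelbs \cite{HK}, whose conditionally trimmed sums are universally asymptotically normal, but use levels computed from $F$. Censoring at empirical levels was studied by Hahn, Kuelbs and Weiner \cite{HKW}, and there normality again requires conditions. To our knowledge, the number of observations that a universal procedure has to modify has not been determined before.

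Our models are indexed by a function $h$ of the following kind.

\bigskip\noindent
Condition $\mathbf H$: the function $h:[1,\infty)\to[1,\infty)$ is nondecreasing, and $h(2t)=O(h(t))$ as $t\to\infty$.

\bigskip\noindent
Put $q(t)=\sqrt t\,e^{h(t)}$, and let ${\cal F}_h$ be the class of nondegenerate $F$ with
\[
P\{|X|>q(t)\}=O(1/t),\qquad t\to\infty .
\]
Unspecified limits are taken as $n\to\infty$. Our main result is the following.

\begin{theorem}\label{main}
Assume \eqref{kn} and Condition $\mathbf H$. The following statements are equivalent.

{\rm(i)} $\sqrt{k_n}/h(n/k_n)\to\infty$.

{\rm(ii)} There is one array of admissible weights in $[0,1]$ such that $L_n$ is asymptotically normal for every $F\in{\cal F}_h$.

{\rm(iii)} For every $F\in{\cal F}_h$ there are admissible weights, possibly depending on $F$, such that $L_n$ is asymptotically normal.

{\rm(iv)} There are statistics $T_n$ such that, for every $F\in{\cal F}_h$ concentrated on $(0,\infty)$ with a nonincreasing density there, $T_n$ is asymptotically normal and $P\{|T_n-S_n|\le2k_nM_n\}\to1$.

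{\rm(v)} There are Borel functions $\Psi_n$ such that, for every $F\in{\cal F}_h$,
\[
\sum_{i=k_n+1}^{n-k_n}X_{i,n}+\Psi_n(X_{1,n},\ldots,X_{k_n,n},X_{n+1-k_n,n},\ldots,X_{n,n})
\]
can be centered and normalized to have a nondegenerate limit law, possibly depending on $F$.
\end{theorem}

Statement (iv) covers every rule that inspects the whole sample and then deletes, or shrinks towards zero, at most $2k_n$ observations.

\begin{corollary}\label{moment}
Assume \eqref{kn}, let $0<\alpha<2$, and let ${\cal M}_\alpha$ be the class of nondegenerate $F$ with $E|X|^\alpha<\infty$. With ${\cal M}_\alpha$ in place of ${\cal F}_h$, each of {\rm(ii)--(v)} holds if and only if
\[
k_n/\log^2n\to\infty .
\]
In that case one array of weights works for all $\alpha$.
\end{corollary}

The weights in (ii) are explicit and decrease geometrically towards the ends of the sample. Given an integer $1\le k\le n/4$ and $\theta\ge1$, define $J$ on $[0,1]$ by $J(1-u)=J(u)$ and, for $u\le1/2$,
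\[
J(u)=\begin{cases}0&\text{if } nu<k/2,\\
\exp\{-2\theta(1-nu/k)\}&\text{if } k/2\le nu\le k,\\
1&\text{if } nu>k.\end{cases}
\]
Set
\begin{equation}\label{weights}
d_{i,n}=n\int_{(i-1)/n}^{i/n}J(u)\,du .
\end{equation}
The centering and normalizing constants are $\mu_n=n\int_0^1J(u)Q(u)\,du$ and $a_n\ge0$, where
\[
a_n^2=n\iint J(F(x))J(F(y))\{F(x\wedge y)-F(x)F(y)\}\,dx\,dy .
\]
Let $\widehat a_n$ be $a_n$ with $F_n$ in place of $F$, and put $R_n=Q(1-\frac k{4n})-Q(\frac k{4n})$. The letter $C$ denotes absolute constants, and $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{BE}
Let the weights be given by \eqref{weights}.

{\rm(i)} For every $F$ with $a_n>0$,
\begin{equation}\label{eq:BE}
\sup_x\left|P\left\{\frac{L_n-\mu_n}{a_n}\le x\right\}-\Phi(x)\right|
\le C\left(\frac\theta{\sqrt k}+\frac{\sqrt k\,e^{-\theta}R_n}{a_n}\right).
\end{equation}

{\rm(ii)} If $k$, $\theta$ and $F$ vary with $n$ so that the right side of \eqref{eq:BE} tends to $0$, then $\widehat a_n/a_n\toP1$.

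{\rm(iii)} Under \eqref{kn} and Condition $\mathbf H$, the right side tends to $0$ for every $F\in{\cal F}_h$ if $k=k_n$ and $\theta=\theta_n$ satisfy $\theta_n/h(n/k_n)\to\infty$ and $\theta_n/\sqrt{k_n}\to0$.
\end{theorem}

For polynomial tails and slowly growing $k_n$, no admissible weights give a better rate. Let $\dist_F(T)$ be the Kolmogorov distance from the law of $T$ under $F$ to the set of nondegenerate normal laws. Let ${\cal B}_\gamma$ consist of all $F$ with $Q(3/4)-Q(1/4)\ge1$ and $P\{|X|>x\}\le x^{-1/\gamma}$ for $x\ge1$.

\begin{proposition}\label{rate}
Assume \eqref{kn}, $\log k_n=o(\log n)$ and $\gamma>1/2$. Then, for large $n$,
\[
\inf\,\sup_{F\in{\cal B}_\gamma}\dist_F(L_n)\asymp\min\left\{1,\frac{\log n}{\sqrt{k_n}}\right\},
\]
where the infimum is over all admissible weights and the implied constants depend only on $\gamma$.
\end{proposition}

No sequence \eqref{kn} is large enough for all distributions at once. Indeed, our proof of the necessity of Theorem \ref{main}(i) does not use the doubling part of Condition $\mathbf H$, and (i) fails for $h(t)=\max(\{1\}\cup\{\sqrt{k_n}:n/k_n\le t\})$. However, the data can decide how many observations to modify. Take $\eps_n>0$ with
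\begin{equation}\label{eps}
\eps_n\to0,\qquad\eps_n\sqrt n\to\infty,
\end{equation}
put $b_i=b_{i,n}=\eps_n\sqrt n\exp(\eps_n\sqrt i)$ for $i\ge1$, and define
\[
T_n^*=\sum_{i=1}^n\max\{-b_i,\min(X_{i,n},b_{n+1-i})\}.
\]
For $x\ge0$ let $\kappa(x)=\#\{i\ge1:b_i\le x\}$ and $\nu_\pm(x)=nP\{\pm X>x\}$. Put $\tau_\pm=\min\{x\ge b_1:\nu_\pm(x)\le\kappa(x)\}$ and $Y=\max\{-\tau_-,\min(X,\tau_+)\}$, and set
\[
\mu_n^*=\int_0^\infty\{(\nu_+-\kappa)^+-(\nu_--\kappa)^+\}\,dx,\qquad a_n^*=(n\Var Y)^{1/2}.
\]
Again, $\widehat a_n^*$ is obtained by replacing $F$ with $F_n$ throughout.

\begin{theorem}\label{universal}
Assume \eqref{eps}.

{\rm(i)} For every nondegenerate $F$ we have $\widehat a_n^*/a_n^*\toP1$ and, with a constant depending on $F$,
\[
\sup_x\left|P\left\{\frac{T_n^*-\mu_n^*}{a_n^*}\le x\right\}-\Phi(x)\right|=O(\eps_n).
\]

{\rm(ii)} Assume also \eqref{kn}, Condition $\mathbf H$, $F\in{\cal F}_h$ and $\eps_n\sqrt{k_n}/h(n/k_n)\to\infty$. Then, with probability tending to $1$, no $X_{i,n}$ with $k_n<i\le n-k_n$ is changed in $T_n^*$.
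\end{theorem}

Thus $T_n^*$, which involves neither $F$ nor $h$, attains every threshold of Theorem \ref{main} up to the factor $\eps_n^{-2}$. This factor may grow as slowly as we please.

The growth of the levels $b_i$ reflects a restriction on all statistics. If a statistic stays nearly normal while about $\Lambda$ outliers are added, then its center and scale can move by at most $e^{\eps\sqrt\Lambda}$ standard errors, with a small $\eps$, once $\Lambda$ is large. This is the source of the threshold $\log^2n$.

\begin{theorem}\label{rigid}
There is an absolute constant $\delta_0\in(0,1)$ with the following property. Let $T$ be a statistic, $G$ and $H$ arbitrary distributions, $0\le\Lambda\le n/2$ and $0<\delta\le\delta_0$. Let $P_\lambda$ refer to a sample of size $n$ from $(1-\lambda/n)G+(\lambda/n)H$. Suppose that, with some $A_\lambda>0$ and $B_\lambda$,
\[
\sup_x|P_\lambda\{T\le B_\lambda+A_\lambda x\}-\Phi(x)|\le\delta\quad\text{for all }0\le\lambda\le\Lambda .
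\]
Then
\[
A_\Lambda+|B_\Lambda-B_0|\le\frac{A_0}\delta\exp\left\{7\sqrt{\Lambda/\log(1/\delta)}\right\}.
\]
\end{theorem}

\section{Examples and applications}

The table evaluates Theorem \ref{main}(i) for three scales of tails.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
$P\{|X|>x\}$&$h(t)$&exact condition\\ \hline
$O(x^{-2}\log^\beta x)$, $\beta>0$&$1+\frac\beta2\log\log(et)$&$k_n/(\log\log n)^2\to\infty$\\
$O(x^{-1/\gamma})$, $\gamma>1/2$&$1+(\gamma-\frac12)\log t$&$k_n/\log^2n\to\infty$\\
$O((\log x)^{-r})$, $r>0$&$t^{1/r}$&$k_n/n^{2/(r+2)}\to\infty$
\end{tabular}
\end{center}

The shape of the weights matters even above the threshold. The next statement applies to ordinary trimming, and to the weight $(i/k_n)^\rho$, $\rho>0$, on the $i$th most extreme value, the analogue here of the power weights of \cite{OV}.

\begin{proposition}\label{poly}
Assume \eqref{kn}, $\log k_n=o(\log n)$ and $0<\alpha<2$. If the weights are admissible, lie in $[0,1]$, and the smallest nonzero weight is $n^{-o(1)}$, then $L_n$ fails to be asymptotically normal for some $F\in{\cal M}_\alpha$.
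\end{proposition}

Our centerings are in general different from $nEX$, which need not exist. If $F$ is symmetric about $\xi$, however, then $\mu_n=\xi\sum_id_{i,n}$. Let $k_n/\log^2n\to\infty$ in \eqref{kn}, and take $\theta_n=k_n^{1/4}\log^{1/2}n$. By Theorem \ref{BE}, the interval with endpoints $(L_n\pm z\widehat a_n)/\sum_id_{i,n}$, $z>0$, covers $\xi$ with limiting probability $2\Phi(z)-1$ for every nondegenerate symmetric $F$ with a finite absolute moment of some positive order.

Since \eqref{eq:BE} holds for all $F$, it also applies to power sums with varying powers $p_n\ge1$. Let $X\ge1$ be unbounded and have a finite moment of some positive order. This includes the model of \cite{OV}. For the variables $\log^{p_n}X_i$ we have $\liminf a_n/\sqrt n>0$ and $R_n\le(c\log n)^{p_n}$ with a constant $c$. Hence, under \eqref{kn}, the full sum $\sum_{i=1}^nd_{i,n}\log^{p_n}X_{i,n}$ with the weights \eqref{weights} is asymptotically normal whenever $p_n\log\log n=o(\theta_n)$ and $\theta_n=o(\sqrt{k_n})$.

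\section{Proofs}

We write $\|\cdot\|_p$ for the $L^p$ norm, $\|F-G\|$ for the total variation distance, and usually $k$ for $k_n$.

We use the following consequence of inequality (2.5) in Theorem 2.1 of Chen and Shao \cite{CS}. Let $W=\sum_ig(X_i)$ with $Eg(X)=0$ and $EW^2=1$. Let $Z$ be a statistic, and let $Z_i$ be $Z$ with $X_i$ replaced by an independent copy. Then
\begin{equation}\label{CS}
\sup_x|P\{W+Z\le x\}-\Phi(x)|\le6.1\sup|g|+E|WZ|+\sum_{i=1}^nE|g(X_i)(Z-Z_i)|.
\end{equation}

For each real $x$ let $\Pi_x$ be a half-line with endpoint $x$. Let $N(x)$ and $N'(x)$ count the points of $X_1,\ldots,X_n$ and of $X_2,\ldots,X_n$, respectively, that lie in $\Pi_x$, and put $\nu(x)=EN(x)$.

\begin{lemma}\label{layers}
Let $W=\int w(x)\{N(x)-\nu(x)\}dx$ and $Z=\int r_x(N(x))dx$, with nonrandom functions $w$, $r_x$ and jointly measurable integrands. Put
\[
e(x)=\|r_x(N(x))\|_2+\sqrt{\Var N(x)}\,\|r_x(N'(x)+1)-r_x(N'(x))\|_2 .
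\]
If $|w|+e$ is integrable and $a=(\Var W)^{1/2}>0$, then
\[
\sup_y|P\{W+Z\le ay\}-\Phi(y)|\le\frac7a\int\{|w(x)|+e(x)\}\,dx .
\]
\end{lemma}

\begin{proof}
We have $W=\sum_ig(X_i)$ with $|g|\le\int|w|$ and $\|g(X)\|_2=a/\sqrt n$. Resampling $X_1$ changes $N(x)$ with probability $2\Var N(x)/n$, independently of $N'(x)$. By Minkowski's inequality, $\|Z\|_2+\sqrt n\|Z-Z_1\|_2\le\sqrt2\int e(x)dx$. Apply \eqref{CS} to $W/a$ and $Z/a$, and use the Cauchy--Schwarz inequality.
\end{proof}

The next two lemmas turn triangular arrays of counterexamples into a single distribution. They use the classical gliding hump method, familiar from Doeblin's universal laws, and do not need the doubling condition.

\begin{lemma}\label{glue}
Let $G_0$ be nondegenerate with bounded support. Let $t_j=n_j/k_{n_j}$ satisfy $t_1\ge32$ and $t_{j+1}\ge2jn_j$. Put $G_j=(1-p_j)G_{j-1}+p_jH^{(j)}$, where $0\le p_j\le8/t_j$ and $H^{(j)}$ is concentrated on $[0,q(t_j)]$. Then $G_j\ge G_0/2$ as measures, and there is an $F\in{\cal F}_h$ with $\|F-G_{j-1}\|\le16/t_j$ for all $j\ge1$. In particular, $n_j\|F-G_j\|\to0$.
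\end{lemma}

\begin{proof}
Since $t_{j+1}\ge2t_j$, we have $\sum_{i\ge j}p_i\le16/t_j\le1/2$. This gives the limit $F$, the bound on the distance, and $G_j,F\ge G_0/2$. So $F$ is nondegenerate. For large $t$, $P_F\{|X|>q(t)\}\le\sum_{j:t_j>t}p_j\le16/t$.
\end{proof}

Let $H_n$ be distributions on $[0,q(n/k_n)]$ and write $G_{n,\lambda}=(1-\lambda/n)G+(\lambda/n)H_n$. Let $\cal G$ be a nonempty family of nondegenerate distributions with bounded support such that $G_{n,\lambda}\in\cal G$ whenever $G\in\cal G$ and $0\le\lambda<n$. Given statistics $T_n$ and events $E_n$ determined by the sample, put $\delta_n(F)=\dist_F(T_n)+P_F(E_n)$.

\begin{lemma}\label{uniform}
Suppose that $\delta_n(G)\to0$ for all $G\in\cal G$, and that no $F\in{\cal F}_h$ in the total variation closure of $\cal G$ satisfies $0=\liminf\delta_n(F)<\limsup\delta_n(F)$. Then for every $\delta>0$ there is a $G\in\cal G$ such that, for all large $n$,
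\[
\delta_n(G_{n,\lambda})<\delta\quad\text{for all }0\le\lambda\le8k_n .
\]
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for some $\delta$, and take any $G_0\in\cal G$. Given $G_{j-1}\in\cal G$, choose $m_j\ge j$ with $\delta_{m_j}(G_{j-1})<1/j$. Then choose $n_j$ and $\lambda_j\le8k_{n_j}$ so that the growth conditions of Lemma \ref{glue} hold, $t_j\ge jm_j$, and $G_j=(G_{j-1})_{n_j,\lambda_j}$ satisfies $\delta_{n_j}(G_j)\ge\delta$. Since $|\delta_n(F)-\delta_n(G)|\le2n\|F-G\|$, the limit $F$ of Lemma \ref{glue} has $\delta_{m_j}(F)\to0$ and $\liminf_j\delta_{n_j}(F)\ge\delta$. This contradicts the assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{BE}]
Proof of (i). We may assume $\theta\le\sqrt k$. Take $\Pi_x=(-\infty,x]$, so that $N=nF_n$ and $\nu=nF$, and write $\nu^*=\min(\nu,n-\nu)$. Fubini's theorem gives the standard representation
\[
L_n-\mu_n=\int_{\mathbb R}\int_{N(x)}^{\nu(x)}J(t/n)\,dt\,dx .
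\]
The interval $I=\{x:k/4\le\nu(x)<n-k/4\}$ has length $R_n$. Let $\Omega$ be the event that fewer than $k/2$ observations are below $Q(\frac k{4n})$ and fewer than $k/2$ are above $Q(1-\frac k{4n})$. Both counts have mean at most $k/4$, so $P(\Omega^c)\le8/k$ by Chebyshev's inequality. On $\Omega$ the inner integral vanishes for $x\notin I$. Therefore $L_n-\mu_n=W+Z$ on $\Omega$, in the notation of Lemma \ref{layers}, with $a=a_n$ and
\[
w(x)=-J(F(x)),\qquad r_x(j)=1_I(x)\int_j^{\nu(x)}\{J(t/n)-J(F(x))\}\,dt .
\]

Fix $x\in I$. Put $U=|N-\nu|+1$ and
\[
\omega=\sup\{|J(t/n)-J(\nu/n)|:0\le t\le n,\ |t-\nu|\le U\}.
\]
Then $|r_x(N)|\le\omega U$ and $|r_x(N'+1)-r_x(N')|\le\omega$. As $\nu^*\ge1/4$, we have $\|U\|_4\le C\sqrt{\nu^*}$, and hence $e(x)\le C\sqrt{\nu^*}\|\omega\|_4$.

If $\nu^*>2k$, then $|w(x)|=1$ and $\omega\le1\{U\ge\nu^*/2\}\le2U/\nu^*$. Thus $e(x)\le C$.

Suppose that $\nu^*\le2k$. Put $\widetilde J=\max(J,e^{-\theta})$. The function $\log\widetilde J(t/n)$ is Lipschitz in $t$ with constant $2\theta/k$. By convexity of the exponential function,
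\[
\omega\le\widetilde J(\nu/n)(e^{2\theta U/k}-1)+e^{-\theta}
\le\widetilde J(\nu/n)\frac\theta{\sqrt k}\,e^{2U/\sqrt k}+e^{-\theta}.
\]
The binomial moment generating function gives $Ee^{8U/\sqrt k}\le C$, because $\nu^*\le2k$. Hence in both cases
\begin{equation}\label{ebound}
e(x)\le C\{\theta|w(x)|+\sqrt k\,e^{-\theta}\},\qquad x\in I .
\end{equation}

The kernel $\Gamma_F(x,y)=F(x\wedge y)\{1-F(x\vee y)\}$ in the definition of $a_n^2$ is nonnegative. It is at least $k/(4n)$ if $w(x)w(y)\ne0$ and $F(x),F(y)$ lie on the same side of $1/2$. It follows that $a_n^2\ge(k/8)(\int|w|)^2$. Lemma \ref{layers} and \eqref{ebound} now yield \eqref{eq:BE}.

Proof of (ii). Let $\mathbb U_n$ be the uniform empirical distribution function. Since $\mathbb U_n(u)/u$ is a reverse martingale in $u$, Doob's inequality gives $E\sup_{u\ge u_0}(\mathbb U_n(u)/u-1)^2\le4/(nu_0)$. Applying this at both ends, we obtain
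\[
\zeta:=\sup_{x\in I}|N(x)-\nu(x)|/\nu^*(x)=O_P(k^{-1/2}).
\]
Suppose that $\zeta\le1/2$. Then $(1-\zeta)^2\le\Gamma_{F_n}/\Gamma_F\le(1+\zeta)^2$ on $I^2$. Moreover, $|\log\widetilde J(F_n)-\log\widetilde J(F)|\le4\theta\zeta$ on $I$: this follows from the Lipschitz property where $\nu^*\le2k$, and both logarithms vanish elsewhere.

Define the seminorm $[f]_F=(n\iint f(x)f(y)\Gamma_F(x,y)\,dx\,dy)^{1/2}$. All integrands being nonnegative, the last two bounds and $\theta\zeta\toP0$ imply
\[
[1_I\widetilde J(F_n)]_{F_n}\big/[1_I\widetilde J(F)]_F\toP1 .
\]
We have $[f]_F\le\int|f|\sqrt{\nu^*}\,dx$, and $\widetilde J(F)\ne J(F)$ only where $\nu^*<k/2$. So the denominator differs from $a_n$ by at most $\sqrt k\,e^{-\theta}R_n=o(a_n)$. On $\Omega$, the numerator differs from $\widehat a_n$ by at most the same amount. This proves (ii).

Proof of (iii). For some $\eta>0$ the set $\{x:\eta\le F(x)\le1-\eta\}$ has positive length, and $J(F)=1$ on it for large $n$. Hence $\liminf a_n/\sqrt n>0$. Also $R_n\le2q(Kn/k)$ for a constant $K$ depending on $F$. The second term in \eqref{eq:BE} is therefore $O(\exp\{h(Kn/k)-\theta\})$, which tends to $0$ by Condition $\mathbf H$.
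\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
Proof of (i). Write $\eps=\eps_n$, $\beta=\eps\sqrt n$ and $a=a_n^*$. Take $n$ so large that $\eps\le1/2$ and $P\{|X|\le\beta/2\}\ge1/2$. Since $\tau_\pm>\beta\to\infty$, we have $\liminf a/\sqrt n>0$.

Let $N_\pm(x)=\#\{i:\pm X_i>x\}$. For $x\ge0$, $\min(X_{n+1-i,n},b_i)>x$ holds if and only if $\kappa(x)<i\le N_+(x)$. The negative parts are similar, so
\[
T_n^*=\int_0^\infty\{(N_+-\kappa)^+-(N_--\kappa)^+\}\,dx .
\]
We apply Lemma \ref{layers} to $T_n^*-\mu_n^*$, with $\Pi_x=(x,\infty)$ for $x\ge0$, $\Pi_x=(-\infty,x)$ for $x<0$, and $w=1_{[0,\tau_+)}-1_{(-\tau_-,0)}$. Then $W=\sum_i(Y_i-EY)$, where $Y_i$ is $X_i$ clipped to $[-\tau_-,\tau_+]$. By symmetry it suffices to treat $x\ge0$, and we drop the subscript $+$. The remainder is
\[
r_x(j)=(\kappa(x)-j)^+\quad(x<\tau),\qquad r_x(j)=(j-\kappa(x))^+\quad(x\ge\tau).
\]
It vanishes for $x<b_1$.

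Fix $x\ge b_1$, so that $\kappa\ge1$. Put $s(x)=|\sqrt\kappa-\sqrt\nu|$ and $V=|\sqrt N-\sqrt\nu|$. Chernoff's bound and the inequality $y\log(y/\nu)-y+\nu\ge(\sqrt y-\sqrt\nu)^2$ give
\begin{equation}\label{root}
P\{V\ge t\}\le2e^{-t^2},\qquad t\ge0 .
\end{equation}
Both $r_x(N)$ and $r_x(N'+1)-r_x(N')$ vanish unless $\kappa$ lies in the closed interval with endpoints $N$ and $\nu$. In that case $V\ge s$, and their absolute values are at most $V(2\sqrt\kappa+V)$ and $1$, respectively. As $\sqrt{\Var N}\le\sqrt\kappa+s$, H\"older's inequality and \eqref{root} give
\[
e(x)\le C\sqrt{\kappa(x)}\,e^{-s(x)^2/4}.
\]

Let $m=\kappa(\tau)\ge1$. The function $\nu$ is nonincreasing, and $\kappa$ is nondecreasing with unit jumps. Hence $\nu(x)\le m$ for $x\ge\tau$, and $\nu(x)\ge m-1$ for $x<\tau$. Consequently $s(x)\ge|\sqrt{\kappa(x)}-\sqrt m|-1$. With $z(x)=\eps^{-1}\log(x/\beta)$ we have $\kappa=\lfloor z^2\rfloor$, so $z-1\le\sqrt\kappa\le z$. Thus, for $x=\tau e^{\eps y}\ge b_1$,
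\begin{equation}\label{sep}
s(x)\ge|y|-2,\qquad\sqrt{\kappa(x)}\le\sqrt m+|y|+1 .
\end{equation}
Integrating with respect to $y$, we obtain $\int_0^\infty e(x)\,dx\le C\eps\tau\sqrt m$.

The events $\{Y>3\tau/4\}$ and $\{Y\le\tau/2\}$ have probabilities $\nu(3\tau/4)/n$ and at least $1/2$. Therefore
\begin{equation}\label{var}
32a^2\ge\tau^2\nu(3\tau/4)\ge\tau^2(m-1).
\end{equation}
If $m\ge\eps^{-2}$, then $\tau\le\eps\tau\sqrt m\le8\eps a$. Otherwise $\eps\tau\sqrt m\le\tau<b_{m+1}\le e^2\eps\sqrt n$. In both cases $\tau+\int_0^\infty e(x)\,dx=O(\eps a)$, and Lemma \ref{layers} gives the stated rate.

The empirical level is $\widehat\tau=\min\{x\ge b_1:N(x)\le\kappa(x)\}$. If $V<s(x)$, then $N(x)-\kappa(x)$ has the same sign as $\nu(x)-\kappa(x)$. So \eqref{root}, \eqref{sep} and monotonicity give
\[
P\{|\log(\widehat\tau/\tau)|>\eps y\}\le4e^{-(y-2)^2},\qquad y>2 .
\]
Let $\widehat Y_i$ be $X_i$ clipped to $[-\widehat\tau_-,\widehat\tau_+]$. With probability tending to $1$,
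\[
\sum_i(\widehat Y_i-Y_i)^2\le\sum_\pm(\widehat\tau_\pm-\tau_\pm)^2N_\pm(3\tau_\pm/4),
\]
and the right side is $O_P(\eps^2a^2)$ by \eqref{var}. Since $|Y-EY|\le\tau_++\tau_-=O(\eps a)$, Chebyshev's inequality shows that $a^{-2}\sum_i(Y_i-\bar Y)^2\toP1$, where $\bar Y$ is the sample mean. The triangle inequality in $\mathbb R^n$ now gives $\widehat a_n^*/a\toP1$.

Proof of (ii). We have $b_k=\eps\sqrt k\,\sqrt{n/k}\,e^{\eps\sqrt k}$. By Condition $\mathbf H$, $b_k\ge q(Kn/k)$ for every fixed $K\ge1$ and all large $n$. Hence $nP\{|X|>b_k\}=o(k)$. With probability tending to $1$, fewer than $k$ observations lie outside $[-b_k,b_k]$, which proves the claim.
\end{proof}

From now on, an observation from a mixture $(1-p)G+pH$ is generated by first tossing a coin, and is called \emph{marked} if it is drawn from $H$.

\begin{proof}[Proof of Theorem \ref{rigid}]
Write $\delta=e^{-y^2}$. By the choice of $\delta_0$, we may assume that $y$ exceeds any given absolute constant. Put $I_\lambda=[B_\lambda-2yA_\lambda,B_\lambda+2yA_\lambda]$, so that $P_\lambda\{T\notin I_\lambda\}\le4\delta$.

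Let $0<\lambda\le\lambda'\le\Lambda$ with $\lambda'-\lambda\le y\sqrt\lambda/2$, and put $p=\lambda/n$, $p'=\lambda'/n$. For the sample together with its marks, the second moment of $dP_{\lambda'}/dP_\lambda$ under $P_\lambda$ is
\[
\left(1+\frac{(p'-p)^2}{p(1-p)}\right)^n\le\exp\{2(\lambda'-\lambda)^2/\lambda\}\le e^{y^2/2}.
\]
We change the measure by the Cauchy--Schwarz inequality, as in Brown and Low \cite{BL}, and get $P_{\lambda'}\{T\notin I_\lambda\}\le2e^{-y^2/4}$. So $N(B_{\lambda'},A_{\lambda'}^2)$ gives each component of the complement of $I_\lambda$ a mass of at most $3e^{-y^2/4}<1-\Phi(y/2)$. Hence $I_\lambda$ contains both points $B_{\lambda'}\pm yA_{\lambda'}/2$, and
\begin{equation}\label{step}
A_{\lambda'}\le4A_\lambda,\qquad|B_{\lambda'}-B_\lambda|\le2yA_\lambda .
\end{equation}

To start the iteration, let $\lambda_1=\min(\Lambda,y^2/4)$. Then $P_{\lambda_1}\ge(1-\lambda_1/n)^nP_0\ge\sqrt\delta\,P_0$. As $P_0\{|T-B_0|\le A_0\}\ge2/3$, the law $N(B_{\lambda_1},A_{\lambda_1}^2)$ gives the interval $[B_0-A_0,B_0+A_0]$ a mass of at least $\frac23\sqrt\delta-2\delta\ge\sqrt\delta/2$. In particular this interval meets $I_{\lambda_1}$. Using also the maximum of the normal density, we obtain
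\begin{equation}\label{start}
A_{\lambda_1}\le2A_0/\sqrt\delta,\qquad|B_{\lambda_1}-B_0|\le A_0+2yA_{\lambda_1}.
\end{equation}

Put $\lambda_{j+1}=\min(\Lambda,\lambda_j+y\sqrt{\lambda_j}/2)$. For $\lambda\ge y^2/4$ we have $\lambda+y\sqrt\lambda/2\ge(\sqrt\lambda+y/5)^2$. So $\Lambda$ is reached from $\lambda_1$ in $r\le5\sqrt\Lambda/y$ steps. By \eqref{step} and \eqref{start},
\[
A_\Lambda+|B_\Lambda-B_0|\le A_0+(2y+1)4^rA_{\lambda_1}\le4^rA_0/\delta .
\]
It remains to note that $5\log4<7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{BE} with $\theta_n=(\sqrt{k_n}\,h(n/k_n))^{1/2}$ shows that (i) implies (ii). Clearly (ii) implies (iii), (iv) and (v). We show that each of these implies (i). Put $x_n=q(n/k)$, and note that $x_n\to\infty$.

\medskip
(iv) implies (i). Let $\cal G$ consist of the distributions on $(0,\infty)$ with a nonincreasing density and bounded support. Their total variation limits also have nonincreasing densities. Let $H_n$ be uniform on $[0,x_n]$, and let $E_n=\{|T_n-S_n|>2kM_n\}$. Fix a small $\delta\le\delta_0$ and take $G$, with mean $\mu$, from Lemma \ref{uniform}. For large $n$, Theorem \ref{rigid} then applies with $\Lambda=8k$.

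For $\lambda=0$ we have $S_n-n\mu=O_P(\sqrt n)$ and $kM_n=O(k)$. So $|T_n-n\mu|\le\sqrt{nk}$ with probability at least $1-2\delta$ for large $n$. It follows that $A_0\le\sqrt{nk}$ and $|B_0-n\mu|\le\sqrt{nk}$.

For $\lambda=8k$, the sum $S_n$ has mean $n\mu+4kx_n-8k\mu$ and variance $O(n+kx_n^2)=o(k^2x_n^2)$, while $M_n\le x_n$. So $T_n\ge n\mu+kx_n$ with probability at least $1-2\delta$, and $B_{8k}\ge n\mu+kx_n$. Since $kx_n=\sqrt{nk}\,e^{h(n/k)}$, Theorem \ref{rigid} yields
\begin{equation}\label{key}
h(n/k)\le20\sqrt{k/\log(1/\delta)}+O(1),
\end{equation}
where the last term may depend on $\delta$. Divide by $\sqrt k$, let $n\to\infty$, and then let $\delta\to0$.

\medskip
(v) implies (i). Let $T_n$ be the statistic in (v). Let $\cal G$ consist of the nondegenerate distributions with finite support in $[0,\infty)$, let $H_n$ be the point mass at $x_n$, and let $E_n=\emptyset$. Under $G\in\cal G$, with probability tending to $1$, the $k$ smallest observations equal the lower endpoint of the support and the $k$ largest equal the upper endpoint. The same holds under $G_{n,8k}$. On this event $T_n-S_n$ is a constant. By the Lindeberg theorem, $T_n$ is therefore asymptotically normal in both cases, with normalizing constants $(\Var S_n)^{1/2}$. These are $O(\sqrt n)$ under $G$, and at least $\sqrt k\,x_n=\sqrt n\,e^{h(n/k)}$ under $G_{n,8k}$.

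In particular $\delta_n(G)\to0$. If $F\in{\cal F}_h$ and $\liminf\delta_n(F)=0$, then by convergence of types the limit law in (v) is normal, so $\delta_n(F)\to0$. Thus Lemma \ref{uniform} applies and, for each small $\delta$, provides a $G$ for which Theorem \ref{rigid} holds with $\Lambda=8k$. Two normal laws at a sufficiently small Kolmogorov distance have standard deviations within a factor $2$ of each other. Hence $A_0=O(\sqrt n)$ and $A_{8k}\ge\sqrt n\,e^{h(n/k)}/2$. This gives \eqref{key} again, and (i) follows.

\medskip
(iii) implies (i). Suppose that $h(n/k)\ge c\sqrt k$ for some $c>0$ and infinitely many $n$. Let $V$ have a density $f$ supported on $[1/2,1]$ such that $\sqrt f$ is Lipschitz on $\mathbb R$. For the above $n$, the law $H_n$ of $\sqrt{n/k}\,\exp(c\sqrt k\,V)$ is concentrated on $[0,x_n]$. Apply Lemma \ref{glue} along these $n$, with $G_0$ uniform on $\{0,1\}$, $H^{(j)}=H_{n_j}$ and $p_j=4/t_j$. Choose $n=n_j$ so large that the support of $G_{j-1}$ is bounded by $\min(\sqrt k,\sqrt{n/k})$. We claim that no admissible weights work for the limit $F\in{\cal F}_h$.

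Otherwise $(L_n-B_n)/A_n$ has a standard normal limit under $F$. Since $n_j\|F-G_j\|\to0$, the same holds under $G_j$ along $n=n_j$. Let $U$ be the sum of the unmarked observations, so that $\Var U\le nk$. Let $\xi_1\ge\cdots\ge\xi_N$ be the marked observations, which exceed all the others, and put $L'=\sum_{i=1}^Nd_{n+1-i,n}\xi_i$. As $G_j(\{0\})\ge1/4$, with probability tending to $1$ at least $k$ observations vanish and $N\ge2k$. On this event
\[
L_n=L'+U,\qquad L'\ge\sum_{i=k+1}^{2k}\xi_i\ge\sqrt{nk}\,e^{c\sqrt k/2}.
\]
Hence $L_n-EU=L'(1+o_P(1))$, which is positive with probability tending to $1$. Together with asymptotic normality, this forces $(B_n-EU)/A_n\to\infty$. Therefore
\begin{equation}\label{conc}
L'/(B_n-EU)\toP1 .
\end{equation}

Now replace $V$ by $V+s/\sqrt k$ in each marked observation, where $s>0$ is fixed. This multiplies $L'$ by $e^{cs}$, so the limit in \eqref{conc} becomes $e^{cs}$. The total variation distance between the two laws of the marked sample must then tend to $1$. But their Hellinger affinity is
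\[
\left(1-\frac{2k}n\int\Big(\sqrt{f(v)}-\sqrt{f(v-s/\sqrt k)}\Big)^2dv\right)^n\ge1-c_fs^2,
\]
with $c_f$ depending only on $f$. For small $s$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{moment}]
Let $h(t)=1+c\log t$. Then ${\cal F}_h\subset{\cal M}_\alpha$ if $0<c<1/\alpha-1/2$, and ${\cal M}_\alpha\subset{\cal F}_h$ if $c=1/\alpha-1/2$. As $\log k=o(\sqrt k)$, for every $c>0$ statement (i) of Theorem \ref{main} is equivalent to $k/\log^2n\to\infty$. The choice $\theta_n=k^{1/4}\log^{1/2}n$ in Theorem \ref{BE} works for all $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rate}]
For $F\in{\cal B}_\gamma$ we have $a_n^2\ge n/16$ and $R_n\le2(8n)^\gamma$. The upper bound follows from \eqref{eq:BE} with $\theta=(\gamma+1)\log n$.

For the lower bound, let $\delta=c\min(1,k^{-1/2}\log n)$ with a small $c>0$, so that $\delta=n^{-o(1)}$. Suppose that $n$ is large and that $\dist_F(L_n)<\delta$ for all $F\in{\cal B}_\gamma$. Put $x=(n/(4k))^\gamma$ and $l_0=\lceil\sqrt k\rceil$. For an integer $1\le l\le l_0$, consider the member of ${\cal B}_\gamma$ with masses $1/2$, $1/2-l^2/n$ and $l^2/n$ at $0$, $1$ and $x$. Put $D(j)=\sum_{i=1}^jd_{n+1-i,n}$ and $W(j)=(x-1)D(j)$. Then $L_n=D(N_1)+W(N)$, where $N_1$ counts the nonzero observations and $N$ counts those equal to $x$. By Chebyshev's inequality, $D(N_1)$ lies within $\sqrt{n/\delta}$ of a constant with probability at least $1-\delta$.

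Let $w_l=W((l+1)^2)-W(l^2)$. We claim that
\begin{equation}\label{claim}
w_l\ge\sqrt n/\delta^2\quad\text{implies}\quad1/l\le C\delta\ \text{ and }\ w_{l-1}\ge e^{-C\delta}w_l .
\end{equation}
Let $A$ be the standard deviation of a normal law within $\delta$ of the law of $L_n$. The probabilities of $\{N\le l^2\}$ and $\{N\ge(l+1)^2\}$ exceed an absolute positive constant, so $w_l\le CA$. Hence $\sqrt{n/\delta}\le C\delta A$, and the law of $W(N)$ is within $C\delta$ of some $N(B,A^2)$. This law has an atom of mass at least $P\{N=l^2\}\ge1/(Cl)$, so $1/l\le C\delta$. Since $W$ is nondecreasing,
\[
P\{W(N)<W(j)\}\le P\{N\le j\}\le P\{W(N)\le W(j)\}.
\]
The Berry--Esseen theorem for $N$ therefore gives, for $j=(l-1)^2,\ l^2,\ (l+1)^2$,
\[
(W(j)-B)/A=(j-l^2)/\sqrt{\Var N}+O(\delta),
\]
with an absolute constant. Taking differences, we get $w_{l-1}/w_l=1+O(\delta)$, which proves \eqref{claim}.

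By admissibility, $w_{l_0}\ge x-1=n^{\gamma-o(1)}$. Also $\delta l_0\le2c\log n$. If $2Cc<\gamma-1/2$, downward induction in \eqref{claim} gives $w_l\ge n^{\gamma-2Cc-o(1)}\ge\sqrt n/\delta^2$ for all $1\le l\le l_0$. At $l=1$ we obtain $1\le C\delta\le Cc$, which is false for small $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{poly}]
Take $h(t)=1+c\log t$ with $c>0$ and ${\cal F}_h\subset{\cal M}_\alpha$. Take $\cal G$, $H_n$ and $E_n$ as in the proof that (v) implies (i). Let $j=j_n\le k+1$ be the smallest index with $d_{n+1-j,n}>0$, and let $G\in\cal G$ have mean $\mu$. Under $G_{n,j}$ the unmarked observations contribute $n\mu+O_P(\sqrt n)$ to $L_n$. The $N$ marked ones contribute $0$ if $N<j$, and at least $n^{1/2+c-o(1)}$ if $N\ge j$. Both events have probability at least some absolute $c_0>0$.

A normal law that gives mass at least $c_0/2$ to $[n\mu-\sqrt n\log n,\,n\mu+\sqrt n\log n]$ gives vanishing mass to $[n\mu+n^{(1+c)/2},\infty)$. Hence $\liminf\dist_{G_{n,j}}(L_n)\ge c_0/5$ for every $G\in\cal G$. By Lemma \ref{uniform}, $L_n$ cannot be asymptotically normal for all $F\in{\cal F}_h$.
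\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. {\it Ann. Statist.}, 24:2524--2535, 1996.

\bibitem{CS} L.~H.~Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. {\it Bernoulli}, 13:581--599, 2007.

\bibitem{CsHM} S.~Cs\"org\H o, E.~Haeusler and D.~M. Mason. The asymptotic distribution of trimmed sums. {\it Ann. Probab.}, 16:672--699, 1988.

\bibitem{CsHoM} S.~Cs\"org\H o, L.~Horv\'ath and D.~M. Mason. What portion of the sample makes a partial sum asymptotically stable or normal? {\it Probab. Theory Related Fields}, 72:1--16, 1986.

\bibitem{CsV} S.~Cs\"org\H o and L.~Viharos. Asymptotic normality of least-squares estimators of tail indices. {\it Bernoulli}, 3:351--370, 1997.

\bibitem{GH} N.~V. Gribkova and R.~Helmers. Second order approximations for slightly trimmed sums. arXiv:1104.3347, 2011.

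\bibitem{GP} P.~S. Griffin and W.~E. Pruitt. Asymptotic normality and subsequential limits of trimmed sums. {\it Ann. Probab.}, 17:1186--1219, 1989.

\bibitem{HK} M.~G. Hahn and J.~Kuelbs. Universal asymptotic normality for conditionally trimmed sums. {\it Statist. Probab. Lett.}, 7:9--15, 1988.

\bibitem{HKW} M.~G. Hahn, J.~Kuelbs and D.~C. Weiner. The asymptotic joint distribution of self-normalized censored sums and sums of squares. {\it Ann. Probab.}, 18:1284--1341, 1990.

\bibitem{OV} L.~A. Oluoch and L.~Viharos. Asymptotic distributions for weighted power sums of extreme values. arXiv:2104.04863, 2021.

\bibitem{Pruitt} W.~E. Pruitt. Sums of independent random variables with the extreme terms excluded. In {\it Probability and Statistics: Essays in Honor of Franklin A. Graybill}, pages 201--216. North-Holland, 1988.

\bibitem{Stigler} S.~M. Stigler. The asymptotic distribution of the trimmed mean. {\it Ann. Statist.}, 1:472--477, 1973.

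\end{thebibliography}

\end{document}
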